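# A Short Proof of the Small/Big World Theorem for Learning with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leung (2020) studies a decision maker who learns which of $N$ states is true using $M$ memory states and signals with bounded likelihood ratios. His main theorem says that the optimal long-run loss vanishes in small worlds and stays positive in big worlds. I prove it under his assumptions from two elementary inequalities. The first shows that the loss vanishes when $M/(N\log N)\to\infty$, provided the signal distributions are separated. The second shows that it stays positive when $M/N$ is bounded, provided every positive fraction of the states keeps positive prior mass. His general results on ignorance and disagreement for fixed $N$ follow quickly. An example shows that one further claim of the 2020 paper, that almost all states must be ignored in big worlds as $N\to\infty$, is false.

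**Keywords:** Learning, Bounded Memory, Finite Automata, Hypothesis Testing

**JEL codes:** D83, D91

## 1 Introduction

People who see ample evidence still make mistakes, overlook possibilities and disagree. How much of this is forced by having little memory for the size of the problem? Leung (2020) answers this question for a decision maker (DM) who processes signals with an $M$-state automaton and tries to guess which of $N$ states of the world is true. The DM matches a Bayesian in the long run if $M$ is large enough relative to $N$, and cannot do so if $M/N$ is bounded. I call this dichotomy, his Propositions 1–4, the main theorem.

This paper derives all four propositions from the two bounds in table 1. Both assume bounded payoffs and bounded likelihood ratios.

| | Small worlds | Big worlds |
|---|---|---|
| Bound on the optimal loss | at most of order $N\theta^{\lfloor (M-1)/N\rfloor}$ | at least of order $\pi\varsigma^{4M/N}$ |
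| Parameters | $\theta<1$ bounds the cosine between signal densities | $\varsigma$ bounds likelihood ratios below; $\pi$ is the prior mass of the least likely half of the states |
| Idea | make backward moves ignore the signal | compare each state with all the others pooled |

Table 1: The two bounds.

First, I modify Leung's star-shaped automaton so that the DM loses confidence at a fixed, very small rate. The long-run distribution of actions is then given by a one-line formula.

Second, I apply an argument of Hellman and Cover (1970) to the odds of one state against all the rest. To become very sure of a state, the DM needs many memory states at which it has posterior probability above one half. No memory state can do this for two states of the world, so the lower bound follows by counting.

Section 2 gives the model and the theorem. Sections 3 and 4 treat small and big worlds, and section 5 discusses earlier work. The appendix contains complete proofs, which use only standard facts about finite Markov chains and elementary analysis.

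## 2 Model Setting

The state of the world lies in $\Omega=\{1,\dots,N\}$, $N\ge2$, and has prior $(p^\omega)$. In state $\omega$, signals are i.i.d. with density $f^\omega$ with respect to a $\sigma$-finite measure $\nu$. Each period the DM guesses the state. A correct guess of $\omega$ pays $u^\omega$ and a wrong guess pays $0$. Write $p(G)=\sum_{\omega\in G}p^\omega$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$.

The assumptions are Leung's, with his numbering. Assumptions 1–3 hold throughout, with $\underline u,\overline u,\varsigma$ independent of $N$.

**Assumption 1.** $0<\underline u\le u^\omega\le\overline u<\infty$ for all $\omega$.

**Assumption 2.** $p^\omega>0$ for all $\omega$.

**Assumption 3.** There is $\varsigma\in(0,1)$ with $f^j\ge\varsigma f^\omega$ for all $j,\omega$.

**Assumption 4.** The $N$ signal distributions are distinct.

Two more assumptions concern sequences of problems with $N\to\infty$.

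**Assumption 2'.** If $\Omega_N\subseteq\Omega$ and $|\Omega_N|/N$ has a positive limit, then $\liminf p(\Omega_N)>0$.

**Assumption 4'.** For every $\epsilon>0$ there are $\theta\in(0,1)$ and sets $G_N\subseteq\Omega$ such that, for large $N$, $p(G_N)>1-\epsilon$ and $G_N$ is $\theta$-separated.

Here a set $G$ is *$\theta$-separated* if its densities are square-integrable and
$$\langle f^j,f^\omega\rangle\le\theta\,\|f^j\|\,\|f^\omega\|\qquad\text{for distinct }j,\omega\in G.$$
In Leung's terms, the Cauchy–Schwarz distances within $G$ are at least $-\log\theta$.

An *updating mechanism* has $M$ memory states and three parts:

- an initial distribution over memory states;
- a time-invariant, possibly random, rule taking the current memory state and signal to the next memory state;
- a probability $d_m(\omega)$ of guessing $\omega$ at memory state $m$.

Given $\omega$, the memory state is a finite Markov chain. Let $\mu^\omega_m=\lim_T\frac1T\sum_{t\le T}\Pr(m_t=m\mid\omega)$. The loss of the mechanism is
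$$L=\sum_\omega u^\omega p^\omega\Big(1-\sum_m\mu^\omega_m d_m(\omega)\Big),$$
and $L^*_{NM}$ is its infimum over all mechanisms. A mechanism is *$\epsilon$-optimal* if $L\le L^*_{NM}+\epsilon$. It *ignores* $\omega$ if the guess $\omega$ has long-run frequency zero in every state.

### 2.1 Small vs Big Worlds

Under assumption 4 a Bayesian has zero long-run loss, so $L^*_{NM}$ measures the cost of bounded memory.

**Theorem 1** (Leung 2020, Propositions 1–4). *Suppose assumptions 1–3 hold.*

*(i) For fixed $N$, under assumption 4, $L^*_{NM}\to0$ as $M\to\infty$.*

*(ii) Under assumption 4', $L^*_{NM}\to0$ if $N\to\infty$ and $M/(N\log N)\to\infty$. In particular, this holds if $N\to\infty$ and $N=O(M^h)$ with $h<1$.*

*(iii) For finite $N$ and $M$, $L^*_{NM}$ is positive, and it is weakly decreasing in $M$.*

*(iv) Under assumption 2', $\liminf L^*_{NM}>0$ if $N,M\to\infty$ with $M/N$ bounded.*

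Leung writes the condition in (iv) as "$N=O(M^h)$ where $h\ge1$". His text and proof make clear that this means $N/M$ is bounded away from zero. Part (ii) covers a wider range of $M$ than he states.

## 3 Small World

**Proposition 1.** *Let $G\subseteq\Omega$ be nonempty and $\theta$-separated, and suppose $\lambda=\lfloor (M-1)/N\rfloor\ge1$. Then*
$$L^*_{NM}\le\overline u\,\big[\,p(\Omega\setminus G)+N\theta^\lambda\,\big].$$

The mechanism has one branch of length $\lambda$ for each $j\in G$. The DM moves outward on branch $j$ at a rate proportional to $f^j(s)/\|f^j\|$, where $s$ is the signal. He moves inward at a much smaller rate that does not depend on $s$. He therefore spends nearly all his time at the tips, and the share of tip $j$ is proportional to the $\lambda$-th power of its average outward rate. By Cauchy–Schwarz, that rate is largest on the true branch.

**Corollary 1.** *Fix $N$ and suppose assumption 4 holds. For large $M$ and small $\epsilon$, no $\epsilon$-optimal mechanism ignores a state. For two such DMs, possibly with different priors and signals, the long-run frequency of disagreement tends to zero as both memories grow and $\epsilon\to0$.*

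*In the setting of theorem 1(ii), the states ignored by an $\epsilon$-optimal mechanism have prior mass at most $\epsilon/\underline u+o(1)$.*

## 4 Big World

**Proposition 2.** *Let $\pi$ be the sum of the $\lfloor N/2\rfloor$ smallest prior probabilities. For all $N\ge 2$ and $M\ge1$,*
$$L^*_{NM}\ge\tfrac12\,\underline u\,\pi\,\varsigma^{4M/N}.$$

To see the idea, rank the memory states by the posterior odds of $\omega$ against all other states together. Consecutive odds differ by a factor of at most $\varsigma^{-2}$. If the prior odds are at most one and only $k$ memory states have odds above one, then the odds never exceed $\varsigma^{-2k}$. Averaged over $\omega$, the number $k$ is at most $M/N$.

The same ranking explains why unlikely states are ignored. Say that $\omega$ is *ignored at the optimum* if, in every state, the long-run frequency of guessing $\omega$ under $\epsilon$-optimal mechanisms tends to zero as $\epsilon\to0$.

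**Corollary 2** (Leung 2020, Proposition 5 and Corollary 5). *Fix $N$ and $M$.*

*(a) There is $\xi>0$, depending only on $N,M,\varsigma,\underline u,\overline u$, such that $\omega$ is ignored at the optimum whenever $p^\omega<\xi$.*

*(b) A state $\omega$ ignored at the optimum remains so if $u^\omega p^\omega$ falls relative to the other weights $u^jp^j$, whose ratios stay fixed.*

*(c) There are two priors for which DMs using $\epsilon$-optimal mechanisms disagree with long-run frequency tending to one as $\epsilon\to0$.*

Proposition 6 of Leung (2020) makes a stronger claim: in big worlds with $N\to\infty$, every mechanism ignores almost all states. This claim is not part of theorem 1, and it fails for the signals of his Appendix B.

**An example with $M=N$.** Take a uniform prior and $u^\omega=1$. For $s\in[0,1)$, let $f^\omega(s)=4/3$ if the $\omega$-th binary digit of $s$ is $1$, and $f^\omega(s)=2/3$ otherwise. Likelihood ratios are at least $1/2$ and all pairwise cosines equal $9/10$, so every assumption holds.

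The DM guesses $m$ at memory state $m$ and reads the first $N$ digits of the signal. For $1\le m<N$:

- he moves from $m$ to $m+1$ if the digits are $m$ zeros followed by ones;
- he moves from $m+1$ to $m$ if they are $m$ ones followed by zeros.

Otherwise he stays. In state $\omega$, the first move is twice as likely as the second if $m<\omega$, and half as likely if $m\ge\omega$. Detailed balance gives $\mu^\omega_m\propto2^{-|m-\omega|}$. Hence $\mu^\omega_\omega>1/3$ for all $\omega$ and $N$, and no state is ignored, even in the limit. ♦

## 5 Discussion and Conclusion

**The original proof.** Theorem 1 is Leung's. So are the star layout, the normalized densities $f^j/\|f^j\|$, and the plan of counting memory states per state of the world. His inward moves depend on evidence for rival states, which calls for two lemmas on signal lotteries and separate estimates for fixed and growing $N$. Proposition 1 needs neither.

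His lower bound has separate proofs for fixed and growing $N$, and treats reducible automata through absorption probabilities. For growing $N$, he counts the memory states at which $\omega$ beats a given rival, then uses that count for those at which $\omega$ beats every rival. I could not justify this step, because the set counted depends on the rival. Pooling the rivals removes the difficulty and handles both cases at once.

A revision (Leung 2026) uses the same normalized densities and states an upper bound exponential in $M/N$ for fixed $N$. I have consulted only its opening sections. My comparisons and the counterexample refer to the 2020 text.

**Finite-memory testing.** The proof of lemma 1 below is the cut argument of Hellman and Cover (1970, Lemma 2), applied to a pooled alternative. Concentrating mass on extreme memory states by making exits rare is also their idea. The restart in appendix A.2 corresponds to the random termination in Wilson (2014). Yakowitz (1974) and Shubert (1974) are early studies of several hypotheses. Managoli and Prabhakaran (2026) treat two sets of distributions, with a lower bound obtained from the hardest pair. Berg, Ordentlich and Shayevitz (2024) survey the field.

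**What is not covered.** Neither the original theorem nor this paper settles the case in which $M/N\to\infty$ no faster than $\log N$. I also do not revisit Leung's results on disagreement as $N\to\infty$ (Corollaries 4 and 6) or his three-state example (Proposition 7).

## A Proofs

### A.1 Proof of proposition 1

Use a center $0$ and memory states $(j,k)$ for $j\in G$ and $1\le k\le\lambda$, at most $M$ in all. Identify each $(j,0)$ with the center. The DM starts at the center, where his guess is arbitrary, and guesses $j$ elsewhere on branch $j$.

Put $g_j=f^j/\|f^j\|$ and fix $\delta\in(0,\frac12)$. For $0\le k<\lambda$, on signal $s$ he moves

- from $(j,k)$ to $(j,k+1)$ with probability $\min\{\delta g_j(s),\frac1{2N}\}$;
- from $(j,k+1)$ to $(j,k)$ with probability $\delta^2$.

These probabilities sum to at most one at each memory state. He stays with the remaining probability.

Fix $\omega\in G$. An outward move on branch $j$ has probability $\delta b_j$, where
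$$b_j=\int\min\Big\{g_j,\frac1{2N\delta}\Big\}f^\omega\,d\nu.$$
By assumption 3, $b_j>0$. By monotone convergence, $b_j\to\langle g_j,f^\omega\rangle$ as $\delta\to0$. The chain is irreducible and moves on a tree, so detailed balance gives
$$\mu^\omega_{(j,k)}=\mu^\omega_0\,(b_j/\delta)^k.$$
As $\delta\to0$, the terms with $k=\lambda$ dominate, and the frequency of guess $j$ tends to
$$\frac{\langle g_j,f^\omega\rangle^\lambda}{\sum_{i\in G}\langle g_i,f^\omega\rangle^\lambda}.$$
Now $\langle g_\omega,f^\omega\rangle=\|f^\omega\|$, while $\langle g_j,f^\omega\rangle\le\theta\|f^\omega\|$ for $j\ne\omega$. The limiting error frequency in state $\omega$ is therefore at most $N\theta^\lambda$. States outside $G$ contribute at most $\overline u\,p(\Omega\setminus G)$ to the loss. Since $L^*_{NM}$ is an infimum, the bound follows. □

### A.2 Proof of proposition 2

We may assume that the chain is irreducible in every state of the world. Indeed, delete the unreachable memory states, which by assumption 3 do not depend on $\omega$. Then let the DM restart from his initial distribution with probability $\eta\in(0,1)$ each period. This is an irreducible mechanism with at most $M$ memory states. Its stationary distribution is
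$$\eta\sum_{t\ge0}(1-\eta)^t\Pr(m_{t+1}=\cdot\mid\omega),$$
where $\Pr$ refers to the original mechanism. Cesàro convergence implies Abel convergence, so this tends to $\mu^\omega$ as $\eta\to0$, and the losses converge too.

Fix $\omega$ and define
$$x_m=p^\omega\mu^\omega_m,\qquad y_m=\sum_{j\ne\omega}p^j\mu^j_m,\qquad r_m=x_m/y_m.$$
Thus $r_m$ is the posterior odds of $\omega$ at $m$. Number the memory states so that $r_1\ge r_2\ge\cdots$.

**Lemma 1.** *Consecutive odds satisfy $r_{i+1}\ge\varsigma^2r_i$.*

*Proof.* Cut the memory states into $\{m\le i\}$ and $\{m>i\}$. Let $h^j_m$ be the probability in state $j$ of crossing the cut in one step from $m$, and put $h_m=h^\omega_m$. Stationarity equates the two flows across the cut:
$$\sum_{m\le i}\mu^j_mh^j_m=\sum_{m>i}\mu^j_mh^j_m\qquad\text{for every }j.$$
Assumption 3 gives $\varsigma h_m\le h^j_m\le h_m/\varsigma$. Weighting by $p^j$ and summing over $j\ne\omega$ therefore yields $\varsigma^2\sum_{m>i}y_mh_m\le\sum_{m\le i}y_mh_m$. Together with the flow equation for $j=\omega$, this gives
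$$\varsigma^2r_i\sum_{m>i}y_mh_m\le r_i\sum_{m\le i}y_mh_m\le\sum_{m\le i}x_mh_m=\sum_{m>i}x_mh_m\le r_{i+1}\sum_{m>i}y_mh_m.$$
The last sum is positive by irreducibility. □

Let $k_\omega$ be the number of memory states with $r_m>1$. Suppose $p^\omega\le\frac12$. Then $\sum_m x_m\le\sum_m y_m$, so some $r_m$ is at most one, and hence $r_{k_\omega+1}\le1$. Lemma 1 gives $r_1\le\varsigma^{-2k_\omega}$, so $\min\{x_m,y_m\}\ge\varsigma^{2k_\omega}x_m$ for all $m$.

The long-run probability of either missing $\omega$ or guessing it wrongly is therefore
$$\sum_m\big[(1-d_m(\omega))\,x_m+d_m(\omega)\,y_m\big]\ \ge\ \sum_m\min\{x_m,y_m\}\ \ge\ p^\omega\varsigma^{2k_\omega}.$$
Every error misses one state and wrongly guesses another. Summing over $\omega$, the long-run error probability $P_e$ satisfies
$$2P_e\ge\sum_{\omega:\,p^\omega\le1/2}p^\omega\varsigma^{2k_\omega}.\tag{1}$$

At each memory state, at most one $\omega$ has odds above one. Hence $\sum_\omega k_\omega\le M$, and more than $N/2$ states have $k_\omega\le2M/N$. At most one of them has $p^\omega>\frac12$, so at least $\lfloor N/2\rfloor$ of them appear in (1). Thus $2P_e\ge\pi\varsigma^{4M/N}$, and $L\ge\underline uP_e$ completes the proof. □

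### A.3 Proof of theorem 1

(i) Take $\nu$ to be the signal distribution in state $1$. The densities are then bounded by $1/\varsigma$. No two are proportional, since they are distinct and each integrates to one. By the strict Cauchy–Schwarz inequality, $\Omega$ is $\theta$-separated for some $\theta<1$. Apply proposition 1 with $G=\Omega$.

(ii) Given $\epsilon>0$, take $G_N$ and $\theta$ from assumption 4'. Since $\lambda/\log N\to\infty$, we have $N\theta^\lambda\to0$. Proposition 1 gives $\limsup L^*_{NM}\le\overline u\epsilon$, and $\epsilon$ is arbitrary. Finally, $N=O(M^h)$ with $h<1$ implies $N\log N=o(M)$.

(iii) Apply proposition 2, noting that $\pi>0$. Monotonicity holds because extra memory states can be left unused.

(iv) Assumption 2', applied to the $\lfloor N/2\rfloor$ least likely states, gives $\liminf\pi>0$. Apply proposition 2. □

### A.4 Proof of corollary 1

An $\epsilon$-optimal mechanism that ignores a set $I$ satisfies $\underline u\,p(I)\le L^*_{NM}+\epsilon$. Its error frequency in state $\omega$ is at most $(L^*_{NM}+\epsilon)/(\underline u\,p^\omega)$. Two DMs can disagree only when at least one errs. All three claims now follow from theorem 1(i) and (ii). □

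### A.5 Proof of corollary 2

(a) For an irreducible mechanism, the smallest $r_m$ is at most $p^\omega/(1-p^\omega)$. Lemma 1 then gives
$$x_m\le\kappa y_m\quad\text{for all }m,\qquad\kappa=\varsigma^{-2(M-1)}\frac{p^\omega}{1-p^\omega}.$$
Letting $\eta\to0$ as in A.2 extends this to every mechanism. Choose $\xi$ so that $p^\omega<\xi$ implies $\overline u\kappa\le\underline u/(2N)$.

At each $m$, some $j\ne\omega$ has $p^j\mu^j_m\ge y_m/N$. Replacing the guess $\omega$ by this $j$ at every $m$ lowers the loss by at least $\frac{\underline u}{2N}\sum_md_m(\omega)y_m$. An $\epsilon$-optimal mechanism therefore satisfies
$$\sum_md_m(\omega)(x_m+y_m)\le 2N(1+\kappa)\,\epsilon/\underline u.$$
The left side is the ex ante frequency of guessing $\omega$. Since all priors are positive, this frequency tends to zero in every state.

(b) Rescale the new weights so that only $u^\omega p^\omega$ changes; this merely rescales $\epsilon$. The long-run payoff of every mechanism weakly falls. The supremum is unchanged, because it is approached by mechanisms whose frequency of guessing $\omega$ tends to zero. So every mechanism that is $\epsilon$-optimal for the new weights is $\epsilon$-optimal for the old ones.

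(c) Split $\Omega$ into two nonempty parts. Give one DM prior probabilities below $\xi$ on the first part, and the other DM prior probabilities below $\xi$ on the second. By (a), their guesses lie in different parts with long-run frequency tending to one. □
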